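# A short proof of the inclusion bound for Perturbed LASSO, with a correction of its threshold

Claude

*Autonomous unpublished manuscript*

**Abstract:** Zhang (2017) gave a lower bound on the probability that Perturbed LASSO finds the true model within $H$ perturbations. His argument relies on an error estimate for a preliminary LASSO fit. That estimate fails in general, and we show that the theorem is false with its printed threshold. We give a short, nonasymptotic proof of the same inequality for every threshold at which the estimate holds, including the printed one when it does. The proof covers all $H$, all perturbation sizes in the original range and arbitrarily weak signals. We also prove the estimate at explicit thresholds, which makes the corrected theorem unconditional. The main argument consists of one constrained fit and one scalar quadratic equation.

**MSC 2010 subject classifications:** Primary 62J07.

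**Keywords and phrases:** Data perturbation, inclusion probability, LASSO, restricted eigenvalue, weak signal.

**Contents:** 1. Introduction. 2. Model setting. 3. Main results. 4. Discussion. Appendix A: Proof. References.

## 1. Introduction

A single LASSO fit can miss the true model because features are correlated or because some coefficients are small. Perturbed LASSO (PLA), introduced by Zhang [12], refits on many noisy copies of the design and keeps every model it encounters. Theorem 1 of [12] bounds the probability that the true model is among them, however small the nonzero coefficients are.

The proof in [12] develops spectral bounds and limit laws for the inverse perturbed Gram matrix. It then splits each of four optimality conditions into a leading term and remainders. We know of no other proof. The closest later work we know is by Nouraie, Zhu and Muller [7]. They perturb the design without adjusting the response and obtain recovery under an elastic-net irrepresentable condition, which is a different statement.

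**The theorem cannot be proved exactly as printed, because it is false** (Proposition 3.1). The fault is in the accuracy attributed to the preliminary fit, which determines a threshold $\eta$. We prove the original inequality with $\eta$ left free, and then supply valid values of $\eta$.

Our proof forces every true variable into the fit by a constraint. With strong signals the Lagrange multipliers vanish, so this fit is already the LASSO solution. With weak signals the multipliers tell us which value of one Gaussian row would make it the solution, and we bound the probability of landing near that value. No expansion of an inverse matrix and no limit theorem is needed.

Several ingredients are borrowed. Certifying a fit on the true support is the primal-dual witness method [11]. Leaving out one column is a device of [5], used for LASSO in [6]. Solving the optimality conditions for the randomness appears in [13, 8]. Our bound for the preliminary fit adapts the concentration arguments of [2, 3].

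Section 2 fixes notation, Section 3 states the results, and Section 4 comments on their scope. All proofs are in the Appendix.

## 2. Model setting

Let $Y=X\beta+\varepsilon$ with $\varepsilon\sim N(0,\sigma^2I_n)$. The design $X$ is a deterministic $n\times p$ matrix with $p>n$ and columns satisfying $\|X_j\|^2=n$. Unmarked vector norms are Euclidean. The true model is $S=\operatorname{supp}(\beta)=\{1,\dots,q\}$ with $q\ge1$, and $\beta_{\min}=\min_{j\in S}|\beta_j|$. The standing assumption $q\ll n/\log p$ of [12] takes the form
$$q\log p\le c_0n, \tag{2.1}$$
where $c_0$ is a small absolute constant.

Write $\Phi^c$ for the standard normal upper tail, and put
$$\mu=\sigma\sqrt{\frac{2\log p}{n}},\qquad \alpha=\Phi^c\big(\sqrt{2\log p}\big).$$
The restricted eigenvalue of [3, Eq. (16)] is
$$\kappa^2(t)=\min\Big\{\frac{\|X\Delta\|^2}{n\|\Delta\|^2}:\ \Delta\ne0,\ \|\Delta_{S^c}\|_1\le t\|\Delta_S\|_1\Big\}\le1 .$$
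We set $\kappa_0=\kappa(3)$, as in the theorem of [3] that [12] invokes. LASSO with penalty $\lambda$ on data $(Z,W)$ minimizes $\|W-Z\theta\|^2+\lambda\|\theta\|_1$.

## 3. Main results

### 3.1. The algorithm

PLA starts from a pilot estimate $b=b(Y)$. In [12] this is LASSO on $(X,Y)$ with penalty $\lambda_0=2n\mu$. Take standard Gaussian $n\times p$ matrices $\Xi_1,\dots,\Xi_H$, independent of each other and of $Y$, and form
$$Z_h=X+\tau\Xi_h,\qquad W_h=Y+\tau\Xi_hb .$$
The output $\widehat{\mathcal M}$ collects the supports of the LASSO fits on $(Z_h,W_h)$ over $h\le H$ and over penalties in a set $\Lambda$.

### 3.2. Theory

For a threshold $\eta$, define
$$p_j=\Phi^c\Big(\frac{\tau\sqrt n\,(\eta-|\beta_j|)}{\sigma}\Big).$$
Theorem 1 of [12] asserts that, for $\tau\ge\sqrt8\,q^{3/4}$ and $\eta=4\mu\sqrt q/\kappa_0$,
$$\Pr(S\in\widehat{\mathcal M})\ge1-\Big(1-\prod_{j=1}^qp_j\Big)^H-C_0\alpha . \tag{3.1}$$
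That statement leaves $\Lambda$ unspecified, and its proof uses the penalty $n\tau^2\eta/2$. We use $n\tau^2\eta$. The pilot enters our argument only through the event
$$\mathcal E=\big\{\|b-\beta\|_\infty\le\eta/4,\ \ \|b-\beta\|\le\sqrt q\,\eta\big\}.$$

**Theorem 1.** *There are absolute constants $c_0,C>0$ such that the following holds under (2.1). Let $\eta\ge4\mu\sqrt q$, $\tau\ge\sqrt8\,q^{3/4}$ and $n\tau^2\eta\in\Lambda$. For every pilot and every $H\ge1$,*
$$\Pr(S\in\widehat{\mathcal M})\ge1-\Big(1-\prod_{j=1}^qp_j\Big)^H-C\alpha-\Pr(\mathcal E^c). \tag{3.2}$$
*Moreover $\Pr(\mathcal E^c)\le\alpha$, so that (3.1) holds with $C_0=C+1$, in each of these cases:*

*(i) the pilot is LASSO with penalty $2\lambda_0$, and $\eta\ge16\mu\sqrt q/\kappa_0^2$;*

*(ii) the pilot is LASSO with the original penalty $\lambda_0$, and $\eta\ge16\mu\max(\sqrt q,\log p)/\kappa^2(3\log p)$.*

We record three consequences.

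1. Steps 2 and 4 of the proof in [12] assert bounds implying that $\|b_{S^c}\|$ and $\|b_S-\beta_S\|$ each exceed $\eta/4$ with probability at most $\alpha$. Whenever this is so, $\Pr(\mathcal E^c)\le2\alpha$, and (3.2) gives (3.1) with the printed threshold.
2. In cases (i) and (ii), any $H\ge\log(1/\alpha)/\prod_jp_j$ gives inclusion probability $1-O(\alpha)$. No irrepresentable condition or lower bound on $\beta_{\min}$ is required.
3. If $\beta_{\min}\ge0.95\eta$, the proof shows that the term involving $H$ can be dropped, so one perturbation suffices.

### 3.3. Why the threshold must change

The pilot bounds in [12] are attributed to Theorem 2 of [3]. That theorem controls $\|X(b-\beta)\|/\sqrt n$ rather than $\|b-\beta\|$, and it requires a penalty of at least $2\lambda_0$. Both differences matter.

**Proposition 3.1.** *Let $\sigma=1$, $p=2n$, $H=1$ and $\Lambda=(0,\infty)$, and let $\tau\to\infty$ at any rate as $n\to\infty$. Fix $\omega\in(0,1)$ and $K>0$. In each of the following settings there are designs and coefficients for which $\Pr(S\in\widehat{\mathcal M})\to0$:*

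*(a) $q=2$, $\ \omega/19\le\kappa_0^2\le\omega$, $\ \beta_{\min}=\mu/(2\omega)$, and pilot penalty $\lambda_0$ or $2\lambda_0$;*

*(b) $q=1$, $\ \kappa_0^2\ge1/40$, $\ \beta_{\min}=K\mu$, and pilot penalty $\lambda_0$.*

Take $\omega=10^{-4}$ in (a). Then $\beta_{\min}=5000\mu$, while the printed threshold is below $2500\mu$. The right side of (3.1) therefore tends to one, and the left side tends to zero. This includes the choice $\tau=\sqrt{n/(2\log p)}$ recommended in [12].

Part (a) also shows that the power $\kappa_0^{-2}$ in Theorem 1(i) cannot be improved. Part (b) shows that, with the original pilot penalty, enlarging the threshold by a constant or by a power of $1/\kappa_0$ cannot repair the statement. Related lower bounds for LASSO itself are in [1, 9].

## 4. Discussion

The trade-off between computation and inclusion probability described in [12] is valid once the threshold reflects the accuracy of the pilot. Since (3.2) holds for every pilot, a better preliminary estimator can be substituted without a new proof. As in [12], the penalty used in the analysis depends on unknown quantities. We have not optimized $c_0$ or $C$, and we make no numerical claim for moderate sample sizes.

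## Appendix A: Proof

Except in the proof of Proposition 3.1, $O(\cdot)$ hides an absolute constant, and $o(1)$ tends to zero as $c_0\to0$, uniformly in everything else. Small $c_0$ forces $n$ and $p$ to be large, so we may assume $\alpha\ge p^{-2}$. "With high probability" means outside an event of probability $O(\alpha)$. We use two Gaussian facts.

* **(G1)** With high probability, any $O(p^2)$ centered normal variables all lie within $3\sqrt{\log p}$ standard deviations of zero. For $p$ variables, $2\sqrt{\log p}$ suffices. Indeed $e^{x^2/2}\Phi^c(x)$ is decreasing, so $\Phi^c(2\sqrt{\log p})\le\alpha/p$.
* **(G2)** For $k\le m$, the singular values of an $m\times k$ standard Gaussian matrix lie within $\sqrt k+3\sqrt{\log p}$ of $\sqrt m$, except with probability $2p^{-9/2}$ [10, Corollary 5.35].

Rescale $Y,\beta,b,\sigma$ so that $\eta=1$. For one perturbation $\Xi$, put
$$U=\frac{X}{\tau\sqrt n},\qquad G=\frac{\Xi}{\sqrt n},\qquad A=U+G,\qquad v=\frac{\varepsilon}{\tau\sqrt n},\qquad L=\frac{\tau\sqrt n}{\sigma}.$$
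Then $v\sim N(0,L^{-2}I)$ determines $b$, and
$$\|U_j\|^2=\tau^{-2}\le\frac1{8q},\qquad L\ge16q\sqrt{\log p},\qquad p_j=\Phi^c\big(L(1-|\beta_j|)\big).$$
The fit with penalty $n\tau^2\eta$ minimizes
$$\|r(\theta)\|^2+\|\theta\|_1,\qquad r(\theta)=U(\beta-\theta)+G(b-\theta)+v. \tag{A.1}$$
By the KKT conditions, a vector $\theta$ with support $S$ is the unique minimizer if $A_S$ has full column rank and
$$A_S'r(\theta)=\tfrac12\operatorname{sign}(\theta_S),\qquad \|A_{S^c}'r(\theta)\|_\infty<\tfrac12. \tag{A.2}$$

Let $P$ project onto the column space of $X_S$, and let $e=(I-P)v/\|(I-P)v\|$. Besides the *full* problem (A.1), we consider the *reduced* problem, in which $G_S$ is replaced by $(I-ee')G_S$ and $A$ and $r$ change accordingly. In both problems, given $v$, the columns of $G$ are independent centered Gaussian vectors with covariance at most $I/n$.

Finally, let $\delta=L^{-2}$ and $s_j=\operatorname{sign}(b_j)$ for $j\in S$, taking $s_j=1$ if $b_j=0$.

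**Lemma 1.** *In either problem, the following holds with high probability on $\mathcal E$. We have $\max_j\|A_j\|\le2$ and $A_S'A_S\succeq I/4$. There is a vector $\theta$ supported on $S$, with $s_j\theta_j\ge\delta$ for $j\in S$, such that $d=(b-\theta)_S$ and $c=s/2-A_S'r(\theta)$ satisfy*
$$\|A_{S^c}'r(\theta)\|_\infty\le0.496,\qquad |c_j|\le(0.93-|\beta_j|)_+,\qquad \|d\|_\infty\le2,\qquad c'd\ge-q\delta .$$

*Proof.* Applying (G1) and (G2) given $v$, we may assume
$$\|G_j\|=1+o(1),\qquad \|G_S\|_{\rm op}\le2,\qquad \|G_{S^c}b_{S^c}\|\le2\sqrt q,$$
$$|U_j'G_k|\le\frac3\tau\sqrt{\frac{\log p}n},\qquad |U_j'G_{S^c}b_{S^c}|=o(1)$$
for all $j,k$. In particular $\|A_j\|^2\le9/8+o(1)$. Projecting $A_S$ orthogonally to $X_S$ and $e$, and using (G2), gives $A_S'A_S\succeq I/4$.

In the full problem $A$ is independent of $v$. In the reduced problem, $A_j'v$ for $j\in S$ equals the inner product of the full column with $Pv$. So in both problems (G1) gives
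$$\|A'v\|_\infty\le\frac{2\sqrt{\log p}}L\sqrt{9/8+o(1)}\le\frac{0.133}q .$$

Let $\theta$ minimize (A.1) subject to $\theta_{S^c}=0$ and
$$\theta_j\in I_j=\{t:\ s_jt\ge\delta,\ |t-\beta_j|\le0.9\},\qquad j\in S.$$
The interval $I_j$ contains $s_j\max(|b_j|,\delta)$. Write $r=r(\theta)$. Since $\|b-\theta\|_\infty\le1.15$, the bounds above give $\|r-v\|=O(\sqrt q)$ and $U_j'G(b-\theta)=o(1)$. We claim that
$$G_j'(r-v)=b_j-\theta_j+o(1)\qquad\text{for all }j. \tag{A.3}$$

To see this, let $F_j(y)$ be the fitted vector when a response $y$ is regressed on the columns $A_k$, $k\in S\setminus\{j\}$, with the same penalty and constraints. Adding the optimality inequalities for two responses gives
$$\|F_j(y)-F_j(z)\|^2\le(y-z)'\big(F_j(y)-F_j(z)\big),$$
so $F_j$ is 1-Lipschitz. Put
$$w=v+\sum_{k\ne j}(U_k\beta_k+G_kb_k),\qquad y=U_j(\beta_j-\theta_j)+G_j(b_j-\theta_j).$$
Then $r=w+y-F_j(w+y)$, that is,
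$$r-v=z+y-f,\qquad z=w-F_j(w)-v,\qquad f=F_j(w+y)-F_j(w).$$
Here $\|f\|\le\|y\|\le2$, and hence $\|z\|=O(\sqrt q)$. Given $v$, the column $G_j$ is independent of $z$ and of the span of $A_{S\setminus\{j\}}$, which contains $f$. Apply (G1) to its inner products with $z$ and with an orthonormal basis of that span. Both $G_j'z$ and $G_j'f$ are then $O(\sqrt{q\log p/n})=o(1)$. Since $G_j'y=b_j-\theta_j+o(1)$, (A.3) follows.

We now have
$$A_j'r=b_j-\theta_j+\sum_{k\in S}U_j'U_k(\beta_k-\theta_k)+A_j'v+o(1).$$
For $j\notin S$ this gives $|A_j'r|\le0.25+0.9/8+0.133+o(1)\le0.496$. For $j\in S$ it gives
$$\big|A_j'r-(b_j-\theta_j)-\tau^{-2}(\beta_j-\theta_j)\big|\le\frac{q-1}{8q}+\frac{0.133}q+o(1)\le0.14. \tag{A.4}$$

Suppose $|\beta_j-\theta_j|=0.9$. By (A.4), $A_j'r$ has the sign of $b_j-\theta_j$ and magnitude at least $0.9-0.25-0.14>1/2$. A small move of $\theta_j$ toward $s_j\max(|b_j|,\delta)$ is feasible and lowers the objective, a contradiction.

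Thus only the constraints $s_j\theta_j\ge\delta$ can bind. The $j$th partial derivative of the objective is $2c_j$. So either $c_j=0$, or $\theta_j=s_j\delta$ and $s_jc_j>0$. In the second case, use (A.4) with $|b_j|\ge|\beta_j|-1/4$ and $s_j\beta_j\ge-1/4$ to get
$$|c_j|=\tfrac12-s_jA_j'r\le\tfrac12-|\beta_j|+\tfrac14+\tfrac1{32}+0.14+2\delta\le0.93-|\beta_j|.$$
In that case also $c_jd_j=|c_j|(|b_j|-\delta)\ge-\delta$. ∎

### Proof of Theorem 1

**Step 1: Strong signals**

If $\beta_{\min}\ge0.95$, apply Lemma 1 to the full problem. It gives $c=0$, so (A.2) holds. The first perturbation therefore selects $S$ except with probability $\Pr(\mathcal E^c)+O(\alpha)$, which proves (3.2) in this case.

**Step 2: Choosing one row**

Assume now that $\beta_{\min}<0.95$. Let $G,A,r,\theta,c,d$ refer to the reduced problem, and mark the full problem with tildes. The removed row is $u=\Xi_S'e/\sqrt n$. Given $(v,G)$, it has law $N(0,I_q/n)$. We have
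$$\tilde A_S=A_S+eu',\qquad \tilde A_{S^c}=A_{S^c},\qquad \tilde r(\theta)=r(\theta)+(u'd)e .$$
Because $e'A_S=0$,
$$\tilde A_S'\tilde r(\theta)-s/2=(R+u'd)u-c,\qquad R:=e'r(\theta)=\|(I-P)v\|+e'G_{S^c}b_{S^c}. \tag{A.5}$$

By (G1) and (G2), with high probability on $\mathcal E$,
$$\|(I-P)v\|=(1+o(1))\frac{\sqrt n}L,\qquad |e'G_{S^c}b_{S^c}|\le1,\qquad \|A_{S^c}'e\|_\infty=O\Big(\sqrt{\frac{\log p}n}\Big). \tag{A.6}$$
For the last bound, apply (G1) to $A_j'(I-P)v$, using the independence of $A_{S^c}$ and $v$.

Fix $(v,G)$ for which the conclusions of Lemma 1 and (A.6) hold and $e'G_{S^c}b_{S^c}\ge0$. Then $R\ge(1-o(1))\sqrt n/L$, and so $c'd\ge-q/L^2\ge-o(1)R^2$. Hence the equation
$$\rho^2-R\rho=c'd$$
has a root $\rho\ge(1-o(1))R$. Set $u^*=c/\rho$. Then $R+d'u^*=\rho$, so (A.5) vanishes at $u=u^*$. With $m_j=(0.95-|\beta_j|)_+$, we also have
$$\sqrt n\,|u_j^*|\le Lm_j,\qquad (d'u^*)^2=(\rho-R)^2\le\rho|\rho-R|=|c'd|\le2q. \tag{A.7}$$

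We show that the full problem selects $S$ whenever
$$\sqrt n\,\|u-u^*\|_\infty\le L^{-5}. \tag{A.8}$$
For such $u$, each of $\|u\|,\|u^*\|,\|d\|$ is at most $L$, and both $\|u-u^*\|$ and $R\|u-u^*\|$ are at most $L^{-5}$. Thus $g=(R+u'd)u-c$ has norm at most $3L^{-3}$. Define $\tilde\theta$, supported on $S$, by
$$\tilde\theta_S=\theta_S+(\tilde A_S'\tilde A_S)^{-1}g .$$
By (A.5), $\tilde A_S'\tilde r(\tilde\theta)=s/2$. Since $\tilde A_S'\tilde A_S=A_S'A_S+uu'\succeq I/4$, this correction moves $\theta$ by at most $12L^{-3}<\delta$ and the residual by at most $6L^{-3}$. The signs therefore remain $s$. For $j\notin S$, (A.6) and (A.7) give
$$|A_j'\tilde r(\tilde\theta)|\le0.496+|A_j'e|\,|u'd|+12L^{-3}=0.496+o(1)<\tfrac12 .$$
So $\tilde\theta$ satisfies (A.2).

**Step 3: Repeating the perturbation**

Bounding the normal density from below and using (A.7), the event (A.8) has conditional probability at least
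$$\prod_{j\in S}\frac{2L^{-5}}{\sqrt{2\pi}}\,e^{-(Lm_j+L^{-5})^2/2}\ \ge\ L^{-6q}\prod_{j\in S}e^{-L^2m_j^2/2}.$$
On the other hand, $p_j\le\exp\{-L^2(1-|\beta_j|)_+^2/2\}$. We have $(1-|\beta_j|)_+\ge m_j$ for every $j$, and $1-|\beta_j|=m_j+0.05$ for at least one $j$. Since $q\le L$ and $L$ is large, the probability of (A.8) is at least
$$L^{-6q}e^{L^2/800}\prod_jp_j\ \ge\ 4\prod_jp_j .$$

Call $v$ *good* if $\mathcal E$ holds and, given $v$, the conclusions of Lemma 1 and (A.6) hold together with probability at least $3/4$. By Markov's inequality, $v$ is good except with probability $\Pr(\mathcal E^c)+O(\alpha)$. Given $v$, symmetry gives $e'G_{S^c}b_{S^c}\ge0$ with probability at least $1/2$.

For good $v$, Step 2 therefore applies with probability at least $1/4$, and each perturbation selects $S$ with probability at least $\prod_jp_j$. The perturbations are independent given $v$. This proves (3.2).

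**Step 4: The pilot**

Put $(k,\ell)=(2,1)$ in case (i) and $(k,\ell)=(1,\log p)$ in case (ii). The pilot penalty is $2kn\mu$. Write $\kappa=\kappa(3\ell)$. By a union bound and $\Phi^c(x)\le e^{-x^2/2}/x$, the noise $\varepsilon$ belongs to
$$B=\{z:\ \|X'z\|_\infty\le(k-1/\ell)n\mu\}$$
with probability $1-O((\log p)^{-1/2})\ge1/2$.

The Gaussian isoperimetric inequality [4] says that the $t$-neighborhood of a set of standard Gaussian measure at least $1/2$ has measure at least $1-\Phi^c(t)$. So with probability at least $1-\alpha$, the vector $\varepsilon$ is within distance $\sqrt n\,\mu$ of $B$.

On this event, let $\Delta=b-\beta$ and $x=\|X\Delta\|/\sqrt n$. Multiplying the pilot's KKT equation by $\Delta$ yields
$$x^2\le\frac{\varepsilon'X\Delta}n+k\mu\big(\|\Delta_S\|_1-\|\Delta_{S^c}\|_1\big)\le\mu x-\frac{\mu\gamma}\ell,\qquad \gamma:=\|\Delta_{S^c}\|_1-3\ell\|\Delta_S\|_1 .$$

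If $\gamma\le0$, then $\|\Delta\|\le x/\kappa$ and $x^2\le\mu x+3\mu\sqrt q\,x/\kappa$. Hence $\|\Delta\|\le4\mu\sqrt q/\kappa^2$.

If $\gamma>0$, then $x\le\mu$ and $\gamma\le\ell\mu/4$. Shrinking $\Delta_{S^c}$ by $\gamma$ in $\ell_1$ norm puts $\Delta$ in the cone defining $\kappa$ and changes $x$ by at most $\gamma$. Hence $\|\Delta\|\le\gamma+(x+\gamma)/\kappa\le2\ell\mu/\kappa$.

In both cases $\|\Delta\|\le\eta/4$, so $\mathcal E$ holds. ∎

### Proof of Proposition 3.1

We return to the original units and let $n\to\infty$. Put $J=\{n+1,\dots,2n\}$. We first construct designs for which $b$ vanishes on $S\cup J$ with probability tending to one. Since $p\alpha\to0$, we may assume $\|X'\varepsilon\|_\infty<n\mu$ and $\|\varepsilon\|_\infty<\sqrt n\,\mu$.

*Design (a).* Let $X_1'X_2=n(1-\omega)$, let all other columns be orthogonal to these two, and let $\beta_S=\frac{\mu}{2\omega}(1,-1)'$. The direction $(1,-1)$ shows that $\kappa_0^2\le\omega$. On the cone, $\|\Delta\|^2\le19\|\Delta_S\|^2$, so $\kappa_0^2\ge\omega/19$. Also $\|X_S'Y\|_\infty/n=\mu/2+O_P(n^{-1/2})$. With probability tending to one, $\|X'Y\|_\infty<n\mu$, and then $b=0$.

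*Design (b).* Let $m=\lfloor n/2\rfloor$, and let $e_1,\dots,e_n$ be the standard basis. Take $\beta_1=K\mu$ and
$$X_1=\sqrt n\,e_1,\qquad X_j=\sqrt n\,(e_1+\sqrt{35}\,e_j)/6\quad(2\le j\le m),$$
with the remaining columns orthogonal to $e_1,\dots,e_m$. On the cone, $\|X\Delta\|^2/n\ge\Delta_1^2/4\ge\|\Delta\|^2/40$. The two blocks of columns decouple, so $b_j=0$ for $j>m$.

Write $g=\varepsilon/\sqrt n$ and $z=(Y-Xb)/\sqrt n$. Then
$$z_1=K\mu+g_1-b_1-\frac16\sum_{j=2}^mb_j,\qquad z_j=g_j-\frac{\sqrt{35}}6\,b_j\quad(2\le j\le m).$$
Suppose $b_1>0$. The KKT conditions give $z_1=\mu$ and $z_j\le5\mu/\sqrt{35}<0.85\mu$. A negative $b_j$ would force $g_j<z_j=-7\mu/\sqrt{35}<-\mu$, which is excluded. So $b_j\ge(g_j-0.85\mu)_+$ for $2\le j\le m$.

The number of these $j$ with $g_j>0.9\mu$ tends to infinity in probability. This forces $z_1<0$, a contradiction. The case $b_1<0$ is excluded by the same argument with signs reversed.

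*Failure of PLA.* Write $(Z,W)=(Z_1,W_1)$. Given $Y$, we have $W\sim N(Y,\tau^2\|b\|^2I)$. In both designs $X_S'Y=O_P(\sqrt{n\log p})$ and $\|Y\|^2/n\to1$ in probability. Hence
$$\|W\|^2=(1+o_P(1))\,n\,(1+\tau^2\|b\|^2),\qquad \|X_S'W\|=O_P\big(\sqrt{\log p}\,\|W\|\big).$$
When $b$ vanishes on $S\cup J$, the variables $Z_j'W$ for $j\in S\cup J$ are, given $(Y,W)$, independent normals with means $X_j'W$ and standard deviation $\tau\|W\|$. Since $\tau\to\infty$,
$$\|Z_S'W\|=o_P\big(\tau\sqrt{\log p}\,\|W\|\big),\qquad \Pr\Big(\max_{j\in J}|Z_j'W|\ge\tau\sqrt{\log p}\,\|W\|\Big)\to1. \tag{A.9}$$

Suppose some penalty $\lambda>0$ has a solution $\theta$ with support $S$. The KKT conditions give
$$\theta_S'Z_S'W=\|Z\theta\|^2+\tfrac\lambda2\|\theta\|_1 .$$
Thus $\lambda/2\le\|Z_S'W\|$ and $\|Z\theta\|\le\|Z_S'W\|/\sigma_{\min}(Z_S)$, where $\sigma_{\min}$ is the least singular value. By (G2), $\max_j\|Z_j\|\le2\sigma_{\min}(Z_S)$ with probability tending to one. Then for every $j$,
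$$|Z_j'W|\le\tfrac\lambda2+\|Z_j\|\,\|Z\theta\|\le3\|Z_S'W\| .$$
By (A.9), this has probability tending to zero. ∎
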